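\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\K}{\mathsf{K}}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\proj}[1]{|#1\rangle\!\langle #1|}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{thrm}{Theorem}[section]
\newtheorem{lem}[thrm]{Lemma}
\newtheorem{prop}[thrm]{Proposition}
\newtheorem{cor}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[thrm]{Definition}
\newtheorem{remark}[thrm]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{Subadditivity of the subentropy in the convex order\\
and of the Nichols--Wootters entropies of order $q\ge1$}
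\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The subentropy of a state $\rho$ equals $\E f(\xi)-\E f(z^\dagger\rho z)$ for
$f(x)=x\log x$, where $z$ is a standard complex Gaussian vector and $\xi$ is a
standard exponential variable. We prove that this functional is subadditive on
finite-dimensional bipartite states for \emph{every} convex $f$ with $f(\xi)$
integrable. If $f$ is not affine, equality is equivalent to purity of a
marginal, and strong subadditivity fails. The subadditivity of subentropy and
Patil's determinant inequality are special cases. We also deform the
Nichols--Wootters entropies to Tsallis order $q>0$ and show that, in a common
ambient dimension $D$, the entire family is subadditive precisely when
$q\ge1$. This contains both the theorem of Zhang, Zhang and Ma and that of
Audenaert. At $q=1$, the subadditivity gap of the $k$-th member is at least
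$(k-1)/(D-1)$ times the subentropy gap. For $k\ge2$, this coefficient improves
the known one by the factor $D/k$ and is optimal within a factor of six.
Finally, the R\'enyi subentropy of order $q>0$ is subadditive if and only if
$q\le2$. As an application, the excess error in the heterodyne detection of a
photon in an uncertain mode is subadditive at every prior.
\end{abstract}

\tableofcontents

\section{Introduction}

Which property of the function $x\log x$ makes the subentropy subadditive? We
show that convexity is enough. The subentropy is a Gaussian average of
$x\log x$, and its subadditivity survives, with the same equality cases, when
$x\log x$ is replaced by any non-affine convex function for which the average
exists. Subadditivity is thus a comparison of probability distributions in the
convex order.

The subentropy $\Q$ of Jozsa, Robb and Wootters~\cite{JRW} is the least
accessible information among pure-state ensembles with a given average.
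Nichols and Wootters~\cite{NW} connected it to the von Neumann entropy by a
chain $\sS=\sS_1^{(D)}\ge\cdots\ge\sS_D^{(D)}=\Q$ in dimension $D$. Mintert
and \.Zyczkowski~\cite{MZ} introduced its R\'enyi and Tsallis versions.
Subadditivity of $\Q$ was conjectured by Datta, Dorlas, Jozsa and
Benatti~\cite{DDJB}.

Three recent papers are closest to this one. Zhang, Zhang and
Ma~\cite[Theorems 3.1 and 3.2]{ZZM} proved that every $\sS_k^{(D)}$ is
subadditive and found the equality cases. Patil~\cite{Patil} independently
settled the case of $\Q$. He also obtained the stronger statement that
\begin{equation}\label{eq:det}
 \rho\longmapsto\frac1{1+s}-\frac1{\det(I+s\rho)}
\end{equation}
is subadditive for each $s>0$. In a second paper, Zhang, Zhang and
Ma~\cite[Theorems 3.2 and 3.5]{ZZM2} compared the subadditivity gap
$\Delta_{\Q}$ of the subentropy with the gap $\Delta_L$ of the linear entropy
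$\sS_L(\rho)=1-\Tr\rho^2$. They proved, with optimal constant, that every
finite-dimensional bipartite state satisfies
\begin{equation}\label{eq:third}
 \Delta_{\Q}(\rho_{AB})\ge\tfrac13\max\{\Delta_L(\rho_{AB}),\
 \sS_L(\rho_A)\sS_L(\rho_B)\}.
\end{equation}

Our main result concerns the profile
$\K_\rho(t)=e^{-t}-\E(z^\dagger\rho z-t)_+$, where $z$ is a standard complex
Gaussian vector. We prove that
$\K_{\rho_{AB}}(t)\le\K_{\rho_A}(t)+\K_{\rho_B}(t)$ for every $t>0$, strictly
unless a marginal is pure. Integrating against $\mathrm dt/t$ gives
subadditivity of $\Q$. Patil's inequality says that the Laplace transform of
the difference of the two sides is nonnegative, which covers the functions with
completely monotone second derivative. We show that the difference itself is
nonnegative, and this covers all convex functions. The step resembles the
passage from $x\log x$ to all convex functions made by Lieb and
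Solovej~\cite{LS} for the minimum of the Wehrl entropy, although the method is
different.

A statement for all convex functions is impossible at the von Neumann end of
the chain, since Tsallis entropies of order $q<1$ are not subadditive. For the
whole chain we therefore consider powers. We define entropies
$\sS_{k,q}^{(D)}$ and prove that all of them are subadditive for $q\ge1$. The
case $q=1$ is the main theorem of~\cite{ZZM}, and the case $k=1$ is
Audenaert's theorem~\cite{Aud}. The proof also strengthens the inequality at
$q=1$. The gap of $\sS_k^{(D)}$ is at least $\frac{k-1}{D-1}\Delta_{\Q}$,
whereas~\cite{ZZM} gives $\frac{k(k-1)}{D(D-1)}\Delta_{\Q}$, and the new
coefficient has the correct order in both $k$ and $D$. We further determine the
positive orders for which the R\'enyi subentropy is subadditive.

The proof of the main result is variational. We minimize the profile gap over
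probability tables and over $t$ simultaneously. At a nonpositive minimum with
mixed marginals, the optimality conditions contradict a bound on the densities
of weighted sums of exponential variables. Two ingredients have precedents.
Differentiating in a weight by adjoining an extra exponential summand, and then
using unimodality, is a technique of Bock, Diaconis, Huffer and
Perlman~\cite{BDHP} and of Sz\'ekely and Bakirov~\cite{SB}. Arrays of the form
$(u_i+v_j-1)_+$ appear, with a different estimate, in Audenaert's
proof~\cite{Aud}. We do not reprove \eqref{eq:third}, and we use it only in
Corollary~\ref{cor:purity}.

Section~\ref{sec:prelim} defines the functionals and records the identities we
need. The results are stated in Section~\ref{sec:main}, applied to photon
detection in Section~\ref{sec:app}, and proved in Section~\ref{sec:proofs}.
Section~\ref{sec:end} lists what remains open. The identities of
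Section~\ref{sec:prelim} are verified in Appendix~\ref{app:A}.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation and the convex subentropies}

States act on finite-dimensional spaces, $\log$ is the natural logarithm, and
$x_+=\max(x,0)$. A probability vector is \emph{pure} if it has one nonzero
entry and \emph{mixed} otherwise. We use the same symbol for a function of a
state and for the corresponding function of its spectrum.

Let $\xi,\xi_1,\xi_2,\ldots$ be independent exponential variables of mean one.
For a nonnegative vector $\lambda$, put $X_\lambda=\sum_i\lambda_i\xi_i$. If
$z\in\bbC^d$ has density $\pi^{-d}e^{-\|z\|^2}$ and $\rho$ has spectrum
$\lambda$, then $X_\rho:=z^\dagger\rho z$ has the law of $X_\lambda$. For a
pure state this is the law of $\xi$.

\begin{definition}[$f$-subentropy and profile]
A function $f:(0,\infty)\to\mathbb R$ is \emph{admissible} if it is convex and
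$\E|f(\xi)|<\infty$. For admissible $f$ and $t\ge0$, set
\[
 \Q_f(\rho):=\E f(\xi)-\E f(X_\rho),\qquad
 \K_\rho(t):=e^{-t}-\E(X_\rho-t)_+ .
\]
\end{definition}

The choice $f(x)=x\log x$ gives the subentropy; this is its known Gaussian
formula, see \cite[Lemma 3]{Patil} or Proposition~\ref{prop:exp} below. The
choices $x^2$, $e^{-sx}$ and $(x-t)_+$ give $\sS_L$, the functional
\eqref{eq:det} and $\K_\rho(t)$, respectively. All these quantities ignore zero
eigenvalues and vanish on pure states. They are symmetric and concave in the
spectrum, because $X_\lambda$ is linear in $\lambda$ (compare~\cite{MP}). In
particular,
\begin{equation}\label{eq:Kbounds}
 0\le\K_\rho(t)\le e^{-t},\qquad \K_\rho(0)=0 .
\end{equation}
The following standard formula reduces convex functions to the functions
$(x-t)_+$. Here $f'$ is the right derivative, so $\mathrm df'$ is a nonnegative
measure.

\begin{lem}\label{lem:hinge}
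Let $U,V\ge0$ have the same finite mean, and suppose that
$N(t):=\E(U-t)_+-\E(V-t)_+\ge0$ for all $t>0$. Let $f$ be convex on
$(0,\infty)$, with $f(0):=f(0+)$. If $f(U)$ is integrable, then so is $f(V)$,
and $\E f(U)-\E f(V)=\int_{(0,\infty)}N(t)\dif f'(t)$.
\end{lem}

Hence $\Q_f$ is finite for admissible $f$, and
\begin{equation}\label{eq:profile}
 \Q_f(\rho)=\int_{(0,\infty)}\K_\rho(t)\dif f'(t).
\end{equation}

\subsection{The entropy family of order $q$}

As in~\cite{ZZM}, we fix an ambient dimension $D$ and pad each spectrum
$\lambda$ with zeros to length $D$. For $J\subseteq\{1,\ldots,D\}$, let
$[\lambda_J]$ denote the divided difference with nodes $(\lambda_i)_{i\in J}$,
extended by continuity to repeated nodes.

\begin{definition}[$k$-entropy of order $q$]
For $1\le k\le D$ and $q>0$, $q\ne1$, set
\begin{align*}
 \sS_{k,q}^{(D)}(\rho)&:=\frac1{q-1}\Bigl(1-\tbinom{D-1}{k-1}^{-1}
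   \sum_{|J|=k}[\lambda_J](x^{q+k-1})\Bigr),\\
 \sS_{k,1}^{(D)}(\rho)&:=-\tbinom{D-1}{k-1}^{-1}
   \sum_{|J|=k}[\lambda_J](x^k\log x).
\end{align*}
For a state on $\bbC^m\otimes\bbC^n$ and $D\ge mn$, the corresponding gap is
\[
 \Delta_{k,q}^{(D)}(\rho_{AB}):=\sS_{k,q}^{(D)}(\rho_A)
 +\sS_{k,q}^{(D)}(\rho_B)-\sS_{k,q}^{(D)}(\rho_{AB}).
\]
\end{definition}

Thus $\sS_{k,1}^{(D)}$ is the Nichols--Wootters entropy $\sS_k^{(D)}$, and
$\sS_{1,q}^{(D)}(\rho)=(1-\Tr\rho^q)/(q-1)$ is the Tsallis entropy. Put
\[
 f_q(x)=\frac{x^q}{(q-1)\Gamma(q+1)}\quad(q\ne1),\qquad f_1(x)=x\log x,
 \qquad\text{so that}\quad f_q''(x)=\frac{x^{q-2}}{\Gamma(q)} .
\]
Let $(\epsilon_1,\ldots,\epsilon_D)$ be the indicator vector of a uniformly
random $k$-subset, independent of the $\xi_i$, and let
$\zeta_i=\epsilon_i\xi_i$. Then
\begin{equation}\label{eq:eps}
 \E\epsilon_i=\frac kD,\qquad
 \E[\epsilon_i\epsilon_j]=\frac{k(k-1)}{D(D-1)}\quad(i\ne j).
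\end{equation}

\begin{prop}[Exponential representation]\label{prop:exp}
For $1\le k\le D$ and $q>0$,
\begin{equation}\label{eq:exp}
 \sS_{k,q}^{(D)}(\lambda)=\frac Dk\,
 \E\Bigl[f_q(\zeta_1)-f_q\Bigl(\sum_i\lambda_i\zeta_i\Bigr)\Bigr].
\end{equation}
In particular, $\sS_{D,q}^{(D)}=\Q_{f_q}$.
\end{prop}

It follows that $\sS_{k,q}^{(D)}$ is continuous, symmetric and concave in
$\lambda$, and zero on pure vectors. It is positive on mixed vectors by the
strict form of Jensen's inequality.

\subsection{Weighted sums of exponential variables}

For a nonzero nonnegative vector $\lambda$, let $g_\lambda$ be the density of
$X_\lambda$, taken to be zero on $(-\infty,0]$. Write $(\lambda,a)$ for the
vector with one more entry $a$, and define
\[
 P_\lambda(t)=\Pr(X_\lambda>t),\qquad F_\lambda(t)=\E(X_\lambda-t)_+,\qquad
 h_i^\lambda(t)=\lambda_i\,g_{(\lambda,\lambda_i)}(t).
\]
Zero entries can be deleted without changing these functions. Primes denote
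derivatives in $t$, so $F_\lambda'=-P_\lambda$ and $F_\lambda''=g_\lambda$. We
write $\partial_i=\partial/\partial\lambda_i$.

\begin{lem}\label{lem:calc}
For $t>0$ and vectors $\lambda$ with positive entries, the functions
$g_\lambda,P_\lambda,F_\lambda,h_i^\lambda$ are positive and jointly smooth in
$(\lambda,t)$. They satisfy
\begin{gather}
 g_{(\lambda,a)}+a\,g_{(\lambda,a)}'=g_\lambda\quad(a>0),\label{eq:ode}\\
 \sum_ih_i^\lambda(t)=t\,g_\lambda(t),\label{eq:sumh}\\
 \partial_iF_\lambda=P_\lambda+h_i^\lambda,\qquad
 \partial_ig_\lambda=-g_{(\lambda,\lambda_i)}',\label{eq:partial}\\
 F_\lambda(t)=\sum_i\lambda_ih_i^\lambda(t)+(1-t)P_\lambda(t)
 \quad\text{if }\sum_i\lambda_i=1.\label{eq:euler}
\end{gather}
Moreover, $g_\lambda'$ has at most one zero in $(0,\infty)$, counted with
multiplicity.
\end{lem}

\subsection{Reduction to probability tables}\label{sec:tables}

Given $\rho_{AB}$, let $p=(p_{ij})$ be its diagonal in a product of eigenbases
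of the marginals. The row sums $r$ and column sums $c$ of this table are the
spectra of $\rho_A$ and $\rho_B$. By Schur's theorem, $p$ is a convex
combination of permutations of the spectrum of $\rho_{AB}$. Every symmetric
concave function $G$ of the spectrum therefore satisfies
\begin{equation}\label{eq:pinch}
 G(\rho_A)+G(\rho_B)-G(\rho_{AB})\ge G(r)+G(c)-G(p).
\end{equation}
If one marginal is pure, then $\rho_{AB}$ has the same nonzero spectrum as the
other marginal, and all the gaps in this paper vanish. It will thus be enough to
treat tables with two mixed marginals.

\section{Main results}\label{sec:main}

Throughout this section, $\rho_{AB}$ is a state on $\bbC^m\otimes\bbC^n$.

\subsection{Subadditivity in the convex order}

\begin{thrm}[Subadditivity and equality]\label{th:main}
For every $t>0$,
\begin{equation}\label{eq:mainK}
 \K_{\rho_{AB}}(t)\le\K_{\rho_A}(t)+\K_{\rho_B}(t).
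\end{equation}
Consequently, for every admissible $f$,
\begin{equation}\label{eq:mainf}
 \Q_f(\rho_{AB})\le\Q_f(\rho_A)+\Q_f(\rho_B).
\end{equation}
For any given $t>0$, or any given non-affine admissible $f$, equality holds if
and only if $\rho_A$ or $\rho_B$ is pure.
\end{thrm}

In probabilistic terms, the equal mixture of the laws of $X_{\rho_A}$ and
$X_{\rho_B}$ lies below the equal mixture of the laws of $X_{\rho_{AB}}$ and
$\xi$ in the convex order. The consequences drawn for $\Q$
in~\cite[Section 3]{ZZM} now hold for every $\Q_f$.

\begin{cor}\label{cor:conseq}
Let $f$ be admissible.
\begin{enumerate}[(i)]
\item Every multipartite state satisfies
$\Q_f(\rho_{1\ldots N})\le\sum_i\Q_f(\rho_i)$.
\item Every bipartite state satisfies
$|\Q_f(\rho_A)-\Q_f(\rho_B)|\le\Q_f(\rho_{AB})$.
\item If $f$ is not affine, then $\Q_f$ violates strong subadditivity on
$\proj\psi_{AB}\otimes\tau_C$ whenever $\psi$ is entangled and $\tau$ is mixed.
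\end{enumerate}
\end{cor}

The next proposition rules out two strengthenings. A dimension-free remainder
like \eqref{eq:third} does not exist for every non-affine $f$, and the Gaussian
vector cannot be normalized.

\begin{prop}\label{prop:limits}
\begin{enumerate}[(i)]
\item There is a sequence of states along which the gap in \eqref{eq:mainK} at
$t=1$ tends to zero, while $\Delta_L\to1/8$ and both marginal linear entropies
tend to $7/16$.
\item Let $D\ge4$. If $z$ is replaced by a uniformly random unit vector in
$\bbC^D$, and $\xi$ by $|z_1|^2$, then \eqref{eq:mainf} fails for some smooth
convex $f$ and some two-qubit state.
\end{enumerate}
\end{prop}

\subsection{Subadditivity throughout the family}

\begin{thrm}[All orders $q\ge1$]\label{th:family}
Let $D\ge mn$, $1\le k\le D$ and $q\ge1$. Then
\begin{equation}\label{eq:family}
 \sS_{k,q}^{(D)}(\rho_{AB})\le\sS_{k,q}^{(D)}(\rho_A)+\sS_{k,q}^{(D)}(\rho_B).
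\end{equation}
If $(k,q)\ne(1,1)$, equality holds if and only if a marginal is pure. For
$0<q<1$, inequality \eqref{eq:family} holds at $k=D$, and it fails at $k=1$ on
every product of two mixed states.
\end{thrm}

\subsection{Quantitative bounds}

\begin{thrm}[Comparison with the subentropy endpoint]\label{th:transfer}
Let $D\ge mn$, $2\le k\le D$ and $1\le q\le2$. Then
\begin{equation}\label{eq:transfer}
 \Delta_{k,q}^{(D)}(\rho_{AB})\ge\frac{k-1}{D-1}\,\Delta_{D,q}^{(D)}(\rho_{AB}).
\end{equation}
For $q=1$ and $m,n\ge2$, no coefficient larger than $6(k-1)/(D-1)$ is valid.
\end{thrm}

At $q=1$ we have $\Delta_{D,1}^{(D)}=\Delta_{\Q}$, and \eqref{eq:transfer}
improves the comparison in \cite[Theorem 3.15 and Section 5.2.3]{ZZM} by the
factor $D/k$. The optimal coefficient in the following bound was asked for
in~\cite[Section 6]{ZZM} (for the product of linear entropies) and found for
$k=D$ in~\cite{ZZM2}. We obtain it up to an absolute factor for every $k\ge2$.

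\begin{cor}\label{cor:purity}
For $m,n\ge2$, $D\ge mn$ and $2\le k\le D$,
\[
 \Delta_{k,1}^{(D)}(\rho_{AB})\ge\frac{k-1}{3(D-1)}
 \max\{\Delta_L(\rho_{AB}),\ \sS_L(\rho_A)\sS_L(\rho_B)\}.
\]
For each term in the maximum, the optimal coefficient is at most six times the
one displayed.
\end{cor}

\subsection{The R\'enyi subentropies}

Let $\mu_q(\rho)=\E X_\rho^q/\Gamma(q+1)$. By \eqref{eq:HG} below, this equals
$[\lambda_1,\ldots,\lambda_d](x^{q+d-1})$. The R\'enyi subentropy
of~\cite[Eq.~(26)]{MZ} is
\[
 \sR_q(\rho)=\frac{\log\mu_q(\rho)}{1-q}\quad(q\ne1),\qquad \sR_1=\Q .
\]

\begin{thrm}[The R\'enyi threshold]\label{th:renyi}
For $0<q\le2$, we have $\sR_q(\rho_{AB})\le\sR_q(\rho_A)+\sR_q(\rho_B)$, with
equality if and only if a marginal is pure. For every $q>2$, the inequality
fails on a diagonal two-qubit state.
\end{thrm}

The range $q\le1$ can also be obtained by integrating Patil's determinant
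inequality. The case $q=2$ is equivalent to
$\Delta_L\ge\frac12\sS_L(\rho_A)\sS_L(\rho_B)$, which is
\cite[Proposition 3.4]{ZZM2}. The contribution here is the range $1<q<2$ and
the threshold.

\section{Application}\label{sec:app}

The profile is the solution of a detection problem. A field of $d$ bosonic modes
is either in the vacuum or contains one photon, in the state
$\sum_{i,j}\rho_{ij}a_i^\dagger\proj0a_j$. The photon is present with prior
probability $\theta\in(0,1)$. A receiver who knows $\rho$ and $\theta$ performs
heterodyne detection, that is, the coherent-state measurement, on every mode.
The receiver then decides whether the photon was present.

Let $\mathrm{err}_\theta(\rho)$ be the least error probability of this decision.
Let $\mathcal E_\theta(\rho)$ be its excess over the value for a pure $\rho$, in
which case the mode of the photon is known.

\begin{cor}[Excess detection error]\label{cor:photon}
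For $\theta\in(0,1)$ and $t=(1-\theta)/\theta$, we have
$\mathcal E_\theta(\rho)=\theta\,\K_\rho(t)$. If the mode space is
$\bbC^m\otimes\bbC^n$, then
\[
 \mathcal E_\theta(\rho_{AB})\le\mathcal E_\theta(\rho_A)+\mathcal E_\theta(\rho_B),
\]
with strict inequality when both marginals are mixed.
\end{cor}

The two factors may be, for example, polarization and frequency. Uncertainty in
both then costs at most the sum of the separate costs, whatever their
correlations. Subadditivity of $\Q$ gives this conclusion only after a weighted
integration over the prior.

\section{Proofs of main results}\label{sec:proofs}

Sections~\ref{sec:density} and~\ref{sec:mainproof} prove
Theorem~\ref{th:main} and its corollaries. Section~\ref{sec:split} proves a
splitting inequality for powers, from which the remaining theorems are derived
in Sections~\ref{sec:familyproof} and~\ref{sec:renyiproof}.

\subsection{Density bounds}\label{sec:density}

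Put $\phi(x)=xe^{-x}$ for $x>0$ and $\phi(x)=0$ for $x\le0$. This is
$h_1^\lambda$ for the pure vector $\lambda=(1)$. Our aim is the following
estimate.

\begin{prop}[Partial sums]\label{prop:partial}
Let $\lambda$ be a mixed probability vector with positive entries. For every
nonempty set $J$ of indices and every $t>0$,
\[
 \sum_{i\in J}h_i^\lambda(t)<\frac{|J|+1}2\,\phi(t).
\]
\end{prop}

One lemma handles the weights inside $J$, and another absorbs the weights
outside $J$.

\subsubsection{A sharp exponential envelope}

Set
\[
 C_\ell:=\frac{\ell^\ell e^{1-\ell}}{(\ell-1)!},\qquad \ell\ge1 .
\]
This is the value of $e^tg_\lambda(t)$ at $t=1$ when $\lambda$ is uniform on
$\ell$ entries. We have $C_1=1$ and
$C_{\ell+1}/C_\ell=(1+1/\ell)^{\ell+1}/e>1$. Also,
\begin{equation}\label{eq:Cl}
 C_\ell<\frac{\ell+1}2\qquad(\ell\ge2).
\end{equation}
Indeed, $C_2=4/e<3/2$. For $\ell\ge3$, Stirling's inequality gives
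$C_\ell^2<e^2\ell/(2\pi)<4\ell/3\le(\ell+1)^2/4$.

\begin{lem}\label{lem:envelope}
If $\lambda$ is a probability vector of length $\ell$, then
$g_\lambda(t)\le C_\ell\,e^{-t}$ for all $t>0$.
\end{lem}

\begin{proof}
The case $\ell=1$ is trivial. Let $\ell\ge2$, and let $M$ be the supremum of
$e^tg_\lambda(t)$ over $t>0$ and probability vectors of length $\ell$. Then
$M\ge C_2=4/e$.

\emph{The supremum is attained.} Order the entries decreasingly, so that
$\lambda_1\ge1/\ell$, and let $Y=\sum_{i\ge2}\lambda_i\xi_i$. For
$0\le s\le1/\lambda_1$,
\begin{equation}\label{eq:chernoff}
 g_\lambda(t)=\lambda_1^{-1}\E\bigl[e^{-(t-Y)/\lambda_1}\mathbf 1_{Y<t}\bigr]
 \le\lambda_1^{-1}e^{-st}\,\E e^{sY}.
\end{equation}
Since $\prod_{i\ge2}(1-\lambda_i)\ge\lambda_1$, the choice $s=1$ gives
$e^tg_\lambda(t)\le\lambda_1^{-2}$. As $(10/9)^2<4/e$, the supremum is unchanged
if we restrict to the compact set of ordered vectors with $\lambda_1\le9/10$. On
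this set, the choice $s=11/10$ gives
$e^tg_\lambda(t)\le\ell\,100^{\ell-1}e^{-t/10}$. Moreover $\lambda_2$ is bounded
away from zero there, so
\[
 g_\lambda(t)=\E\,g_{(\lambda_1,\lambda_2)}\Bigl(t-\sum_{i\ge3}\lambda_i\xi_i\Bigr)
\]
is jointly continuous for $t\ge0$ and vanishes at $t=0$. Hence $M$ is attained
at some $t>0$ and some mixed $\lambda$. Delete the zero entries of $\lambda$,
leaving $j\le\ell$ entries.

\emph{The maximum occurs at $t=1$.} Write $g=g_\lambda(t)>0$. Stationarity in
$t$ gives $g_\lambda'(t)=-g$. Stationarity in $\lambda$ gives a number $\kappa$
with $\partial_ig_\lambda(t)=\kappa$ for all $i$. By \eqref{eq:partial} and
\eqref{eq:ode},
\begin{equation}\label{eq:stat}
 g_{(\lambda,\lambda_i)}'(t)=-\kappa,\qquad
 g_{(\lambda,\lambda_i)}(t)=g+\kappa\lambda_i .
\end{equation}
Substituting into \eqref{eq:sumh} and into its derivative in $t$, we obtain
\[
 g+\kappa\sum_i\lambda_i^2=tg,\qquad -\kappa=(1-t)g .
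\]
Thus $\kappa\sum_i\lambda_i^2=(t-1)g=\kappa$. Since $\sum_i\lambda_i^2<1$, it
follows that $\kappa=0$ and $t=1$.

\emph{The maximizer is uniform.} Suppose that two entries $a,b$ of $\lambda$
differ, and let $G=g_{(\lambda,a,b)}$. By \eqref{eq:ode},
$g_{(\lambda,a)}=G+bG'$ and $g_{(\lambda,b)}=G+aG'$. Both functions have zero
derivative at $1$, by \eqref{eq:stat}. Hence $G'(1)=G''(1)=0$, contrary to the
last assertion of Lemma~\ref{lem:calc}. Therefore $\lambda$ is uniform and
$M=C_j\le C_\ell$.
\end{proof}

\subsubsection{Absorbing exponential summands}

\begin{lem}\label{lem:absorb}
Let $w,v_1,\ldots,v_N>0$, where $N\ge1$. For every real $t$,
\[
 \E\,\phi\Bigl(\frac{t-\sum_lv_l\xi_l}{w}\Bigr)\le
 \phi\Bigl(\frac t{w+\sum_lv_l}\Bigr),
\]
and the inequality is strict for $t>0$.
\end{lem}

\begin{proof}
Both sides vanish for $t\le0$. First let $N=1$ and $v=v_1$. By scaling, assume
that $w+v=1$, and put $a=v/w$. For $t\ge0$ define
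\[
 y(t):=e^t\,\E\,\phi\Bigl(\frac{t-v\xi}w\Bigr)
 =\frac{e^t}v\int_0^t\phi(x/w)\,e^{-(t-x)/v}\dif x .
\]
Then $y(0)=0$ and $vy'+wy=e^t\phi(t/w)$. Since $1/w=1+a$, this reads
\[
 ay'+y=(1+a)^2\,t\,e^{-at}.
\]
For $t>0$,
\[
 (t+a)e^{at}>(t+a)(1+at)=(1+a)^2t+a(t-1)^2\ge(1+a)^2t .
\]
Hence $ay'+y<a+t$, which says that $e^{t/a}(y(t)-t)$ is strictly decreasing.
So $y(t)<t$ for $t>0$, as required.

For $N>1$, condition on $\xi_N$ and apply the case $N-1$ with $t-v_N\xi_N$ in
place of $t$. Then apply the case $N=1$, which is strict for $t>0$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:partial}}

\begin{proof}
Let $\ell=|J|$, $w=\sum_{i\in J}\lambda_i$ and
$Y=\sum_{i\notin J}\lambda_i\xi_i$. By \eqref{eq:sumh}, scaling and
Lemma~\ref{lem:envelope}, for every real $x$,
\[
 \sum_{i\in J}h_i^{\lambda_J}(x)=x\,g_{\lambda_J}(x)
 =\frac xw\,g_{\lambda_J/w}\Bigl(\frac xw\Bigr)\le C_\ell\,\phi\Bigl(\frac xw\Bigr).
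\]
For $i\in J$, convolution gives $h_i^\lambda(t)=\E\,h_i^{\lambda_J}(t-Y)$.
Therefore
\[
 \sum_{i\in J}h_i^\lambda(t)\le C_\ell\,\E\,\phi\Bigl(\frac{t-Y}w\Bigr)
 \le C_\ell\,\phi(t).
\]
The last step is Lemma~\ref{lem:absorb}, or an identity if $J$ contains all the
indices. For $\ell\ge2$ we conclude by \eqref{eq:Cl}. For $\ell=1$ we have
$C_1=1$, and the last step is strict because $\lambda$ is mixed.
\end{proof}

\subsection{The convex-order inequality and its consequences}\label{sec:mainproof}

\subsubsection{A counting inequality}

\begin{lem}\label{lem:young}
Let $m,n\ge2$, and let $u\in\mathbb R^m$ and $v\in\mathbb R^n$ have positive
entries. Suppose that, for every $\ell\ge1$, any $\ell$ entries of $u$ have sum
less than $(\ell+1)/2$, and likewise for $v$. If
$\Lambda=\{(i,j):u_i+v_j>1\}$ is nonempty, then
\[
 \sum_{(i,j)\in\Lambda}(u_i+v_j-1)<\sum_iu_i+\sum_jv_j-1 .
\]
\end{lem}

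\begin{proof}
If $|\Lambda|=1$, this follows from $m,n\ge2$ and positivity of the entries.
Let $|\Lambda|\ge2$. Order $u$ and $v$ decreasingly, and denote their partial
sums by $U_\ell$ and $V_\ell$. Then $\Lambda$ is a Young diagram. Let it have
$a$ rows, of lengths $n_1,\ldots,n_a$, and $b$ columns, of lengths
$m_1,\ldots,m_b$. Thus $m_1=a$ and $n_1=b$. Summing $u_i$ down the columns and
$v_j$ along the rows gives
\begin{align*}
 \sum_{(i,j)\in\Lambda}(u_i+v_j-1)
 &=U_a+V_b+\sum_{j=2}^bU_{m_j}+\sum_{i=2}^aV_{n_i}-|\Lambda|\\
 &<U_a+V_b+\sum_{j=2}^b\frac{m_j+1}2+\sum_{i=2}^a\frac{n_i+1}2-|\Lambda|\\
 &=U_a+V_b+\frac{|\Lambda|-a+b-1}2+\frac{|\Lambda|-b+a-1}2-|\Lambda|\\
 &=U_a+V_b-1 .
\end{align*}
The inequality is strict because $a\ge2$ or $b\ge2$. Finally,
$U_a+V_b\le\sum_iu_i+\sum_jv_j$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{th:main}}

\begin{proof}
For an $m\times n$ probability table $p$ with marginals $r,c$, and for $t\ge0$,
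define
\[
 \Phi(p,t):=\K_r(t)+\K_c(t)-\K_p(t)=e^{-t}+F_p(t)-F_r(t)-F_c(t).
\]
We claim that $\Phi(p,t)>0$ whenever $t>0$ and both $r$ and $c$ are mixed.
Suppose that this fails at some point.

\emph{Choice of a minimizer.} The function $\Phi$ is continuous. It vanishes if
$t=0$ or a marginal is pure, and by \eqref{eq:Kbounds} it tends to zero
uniformly in $p$ as $t\to\infty$. If $\inf\Phi<0$, the infimum is therefore
attained, at a point with $t>0$ and mixed marginals. If $\inf\Phi=0$, the point
at which the claim fails is itself a minimizer. In both cases there is a global
minimizer $(p,t)$ with $t>0$, two mixed marginals and $\Phi(p,t)\le0$.

Delete the zero rows and columns of $p$, and let $\Sigma$ be its support. Define
the positive numbers
\[
 u_i=\frac{h_i^r(t)}{\phi(t)},\qquad v_j=\frac{h_j^c(t)}{\phi(t)},\qquad
 w_{ij}=\frac{h_{ij}^p(t)}{\phi(t)}\quad((i,j)\in\Sigma).
\]
By Proposition~\ref{prop:partial}, the partial sums of $u$ and $v$ satisfy the
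hypothesis of Lemma~\ref{lem:young}.

\emph{Variation of $t$.} The condition $\partial_t\Phi=0$ reads
\begin{equation}\label{eq:first}
 P_p(t)-P_r(t)-P_c(t)=-e^{-t}.
\end{equation}
The condition $\partial_t^2\Phi\ge0$ reads $e^{-t}+g_p(t)\ge g_r(t)+g_c(t)$.
Multiplying it by $t/\phi(t)$ and using \eqref{eq:sumh}, we get
\begin{equation}\label{eq:second}
 \sum_{(i,j)\in\Sigma}w_{ij}\ge\sum_iu_i+\sum_jv_j-1 .
\end{equation}

\emph{Variation of $p$.} For $(i,j)\in\Sigma$, equations \eqref{eq:partial} and
\eqref{eq:first} give
\[
 \frac{\partial\Phi}{\partial p_{ij}}=-e^{-t}+\phi(t)(w_{ij}-u_i-v_j).
\]
Mass can be moved in either direction between any two cells of $\Sigma$, so
these derivatives are all equal. Thus $w_{ij}-u_i-v_j=\kappa$ on $\Sigma$ for
some constant $\kappa$. By \eqref{eq:euler} and \eqref{eq:first},
\[
 \Phi(p,t)=e^{-t}+\phi(t)\sum_{(i,j)\in\Sigma}p_{ij}(w_{ij}-u_i-v_j)-(1-t)e^{-t}
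 =(1+\kappa)\,\phi(t).
\]
Hence $\kappa\le-1$, and
\[
 0<w_{ij}\le u_i+v_j-1\qquad\text{for all }(i,j)\in\Sigma .
\]

\emph{Contradiction.} The last display shows that $\Sigma$ is contained in the
set $\Lambda$ of Lemma~\ref{lem:young}. That lemma gives
\[
 \sum_{(i,j)\in\Sigma}w_{ij}\le\sum_{(i,j)\in\Lambda}(u_i+v_j-1)
 <\sum_iu_i+\sum_jv_j-1,
\]
which contradicts \eqref{eq:second}. The claim follows.

Section~\ref{sec:tables} now yields \eqref{eq:mainK} with its equality cases.
Integrating by means of \eqref{eq:profile} gives \eqref{eq:mainf}. If $f$ is not
affine, then $\mathrm df'$ is a nonzero measure on $(0,\infty)$, so strictness
is preserved.
\end{proof}

\subsubsection{Proofs of Corollaries~\ref{cor:conseq} and~\ref{cor:photon}}

\begin{proof}[Proof of Corollary~\ref{cor:conseq}]
We argue as in~\cite{ZZM}. Part (i) follows by induction. For (ii), purify
$\rho_{AB}$ with a system $C$. Complementary marginals have the same nonzero
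spectrum, so
\[
 \Q_f(\rho_A)=\Q_f(\rho_{BC})\le\Q_f(\rho_B)+\Q_f(\rho_C)
 =\Q_f(\rho_B)+\Q_f(\rho_{AB}).
\]
Now exchange $A$ and $B$. For the state in (iii),
\[
 \Q_f(\rho_{ABC})+\Q_f(\rho_B)-\Q_f(\rho_{AB})-\Q_f(\rho_{BC})
 =\Q_f(\tau)+\Q_f(\rho_B)-\Q_f(\rho_B\otimes\tau).
\]
This is positive by Theorem~\ref{th:main}, since $\rho_B$ and $\tau$ are mixed.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:photon}]
The coherent state with amplitude $z\in\bbC^d$ has overlap $e^{-\|z\|^2/2}$ with
the vacuum and overlap $\bar z_ie^{-\|z\|^2/2}$ with $a_i^\dagger|0\rangle$. The
outcome densities under the two hypotheses are therefore
$\pi^{-d}e^{-\|z\|^2}$ and $\pi^{-d}e^{-\|z\|^2}z^\dagger\rho z$. Choosing the
more probable hypothesis at each outcome gives
\[
 \mathrm{err}_\theta(\rho)=\E\min(\theta X_\rho,1-\theta)
 =\theta\bigl(1-\E(X_\rho-t)_+\bigr)=\theta(1-e^{-t})+\theta\,\K_\rho(t).
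\]
The last term is zero for pure $\rho$. Apply Theorem~\ref{th:main}.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:limits}}

\begin{proof}
(i) Take the diagonal state whose table has $p_{00}=1/2$,
$p_{i0}=p_{0i}=1/(4N)$ for $1\le i\le N$, and zeros elsewhere. As $N\to\infty$,
the variable $X_p$ approaches $(\xi+1)/2$ in $L^1$, where $\xi$ is the variable
attached to the largest entry. Likewise $X_r$ and $X_c$ approach $(3\xi+1)/4$.
Since $\E(w\xi+1-w-1)_+=w/e$, we find $\K_p(1)\to1/(2e)$ and
$\K_r(1)=\K_c(1)\to1/(4e)$. The marginal linear entropies tend to $7/16$, and the
joint one tends to $3/4$.

(ii) The squared moduli $T_1,\ldots,T_D$ of the coordinates are uniformly
distributed on the simplex. For smooth $f$, put
$H(a,b)=\E f\bigl(T_1+a(T_2-T_1)+b(T_3-T_1)\bigr)$. The gap of the two-qubit
state $\diag(1-2a,a,a,0)$ is
\[
 H(a,a)-H(a,0)-H(0,a)+H(0,0)
 =a^2\,\E\bigl[f''(T_1)(T_2-T_1)(T_3-T_1)\bigr]+o(a^2).
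\]
The Dirichlet moments give
\[
 \E\bigl[(T_2-T_1)(T_3-T_1)\mid T_1=x\bigr]
 =\frac{(1-x)^2}{D(D-1)}-\frac{2x(1-x)}{D-1}+x^2,
\]
which equals $-D^{-3}$ at $x=1/D$. Choose $f''\ge0$ nonzero and supported
sufficiently close to $1/D$. Then the gap is negative for small $a>0$.
\end{proof}

\subsection{The splitting inequality}\label{sec:split}

Fix $D$ and $q\ge1$, and abbreviate $S_k=\sS_{k,q}^{(D)}$ and $f=f_q$. Let
$0<w<1$, let $b$ be a probability vector of length $n<D$, and let
$\nu=(\nu_l)_{n<l\le D}$ be nonnegative with sum $1-w$. Write
$e_1=(1,0,\ldots,0)\in\mathbb R^n$. We compare the entropy gained by splitting
the entry $w$ into $wb$ with $wS_k(b)$, by setting
\begin{equation}\label{eq:delta}
 \delta_k:=wS_k(b)-\bigl[S_k(wb,\nu)-S_k(we_1,\nu)\bigr].
\end{equation}

\begin{lem}[Splitting lemma]\label{lem:split}
We have $\delta_k\ge0$, strictly if $b$ is mixed and $(k,q)\ne(1,1)$. If
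$1\le q\le2$, then also
\begin{equation}\label{eq:split}
 \delta_k\ge(w-w^q)S_k(b),\qquad \delta_k\ge\frac{k-1}{D-1}\,\delta_D .
\end{equation}
\end{lem}

For $(k,q)=(D,1)$, the inequality $\delta_k\ge0$ is a special case of Patil's
comparison with measurement posteriors~\cite[Proposition 6]{Patil}.

\begin{proof}
\emph{A kernel formula.} In the notation of Proposition~\ref{prop:exp}, let
\[
 U=\zeta_1,\qquad V=\sum_{j\le n}b_j\zeta_j,\qquad
 Z=\sum_{l>n}\nu_l\zeta_l,\qquad \bar Z=\sum_{l>n}\nu_l\xi_l .
\]
Let $\mathcal G$ be the $\sigma$-field generated by $(\epsilon_l,\xi_l)_{l>n}$.
Given $\mathcal G$, the variables $\zeta_1,\ldots,\zeta_n$ are exchangeable, so
$U$ and $V$ have the same conditional mean $\beta:=\E[\epsilon_1\mid\mathcal G]$.
For $x>0$ put
\[
 N(x):=\E\bigl[(U-x)_+-(V-x)_+\mid\mathcal G\bigr]
 =\beta e^{-x}-\E\bigl[(V-x)_+\mid\mathcal G\bigr].
\]
Both $\beta$ and $N$ depend only on $(\epsilon_l)_{l>n}$. Since $0\le V\le X_b$,
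we have $(V-x)_+\le(V/X_b)(X_b-x)_+$. Given $\mathcal G$ and all the $\xi_j$, the
mean of $V$ is $\beta X_b$. Hence
\begin{equation}\label{eq:N1}
 N(x)\ge\beta\,\K_b(x)\ge0 .
\end{equation}
Now apply Lemma~\ref{lem:hinge}, conditionally on $\mathcal G$, to the functions
$f(x)$ and $f(Z+wx)$. By \eqref{eq:exp},
\begin{equation}\label{eq:kernel}
 S_k(b)=\frac Dk\,\E\int_0^\infty f''(x)N(x)\dif x,\qquad
 \delta_k=\frac{Dw}k\,\E\int_0^\infty\Theta_x(Z)N(x)\dif x,
\end{equation}
where $\Theta_x(y):=f''(x)-wf''(y+wx)$. When $k=D$, we have $Z=\bar Z$ and
$N=\K_b$.

\emph{The range $1\le q\le2$.} Here $f''(x)=x^{q-2}/\Gamma(q)$ is nonincreasing
and convex. So $\Theta_x$ is concave on $[0,\infty)$, and
\[
 \Theta_x(y)\ge\Theta_x(0)=(1-w^{q-1})f''(x)\ge0 .
\]
By \eqref{eq:kernel}, this proves the first inequality in \eqref{eq:split}.
Concavity and $0\le Z\le\bar Z$ also give
$\Theta_x(Z)\ge(Z/\bar Z)\,\Theta_x(\bar Z)$. Together with \eqref{eq:N1}, this
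yields
\[
 \delta_k\ge\frac{Dw}k\,\E\Bigl[\frac{\beta Z}{\bar Z}
 \int_0^\infty\Theta_x(\bar Z)\K_b(x)\dif x\Bigr].
\]
For $l>n$ we have $\E[\beta\epsilon_l]=\E[\epsilon_1\epsilon_l]$. By
\eqref{eq:eps}, the average of $\beta Z/\bar Z$ over the random subset is
therefore $k(k-1)/(D(D-1))$. This proves the second inequality in
\eqref{eq:split}.

Suppose that $b$ is mixed. If $q>1$, the first inequality gives $\delta_k>0$. If
$q=1$, then $\Theta_x(\bar Z)>0$ almost surely, and $\K_b$ is continuous and not
identically zero. Hence $\delta_D>0$, and the second inequality gives
$\delta_k>0$ for $k\ge2$.

\emph{The range $q>2$.} We first show that $e^xN(x)$ is nondecreasing. For
$y,a\ge0$ and $x>0$, direct integration gives
$\E(y+a\xi-x)_+-(y-x)_+=a\Pr(y+a\xi>x)$. Let $\alpha$ be a nonnegative vector
with sum at most one. Adding the summands of $X_\alpha$ one at a time, we get
\[
 \E(X_\alpha-x)_+=\sum_j\alpha_j\Pr\Bigl(\sum_{i\le j}\alpha_i\xi_i>x\Bigr)
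 \le\Pr(X_\alpha>x).
\]
Equivalently, $e^x\,\E(X_\alpha-x)_+$ is nonincreasing. Given the random subset,
$V$ is of the form $X_\alpha$. So $e^xN(x)$ is nondecreasing, that is,
$N(x)\le e^yN(x+y)$ for $y\ge0$.

Since $f''$ is now increasing,
\begin{equation}\label{eq:shift}
 \int_0^\infty f''(Z+wx)N(x)\dif x\le\int_0^\infty f''(Z+x)N(x)\dif x
 \le e^Z\int_0^\infty f''(x)N(x)\dif x .
\end{equation}
The last integral depends only on the random subset, and
\[
 \E[e^Z\mid\epsilon_1,\ldots,\epsilon_D]\le\prod_{l>n}\frac1{1-\nu_l}\le\frac1w .
\]
Taking expectations in \eqref{eq:shift} and using \eqref{eq:kernel} gives
$\delta_k\ge0$. If $b$ is mixed, then $S_k(b)>0$, so with positive probability
the continuous function $N$ is not identically zero. On that event the first
inequality in \eqref{eq:shift} is strict, and so $\delta_k>0$.
\end{proof}

\begin{remark}
The splitting inequality is false for general convex functions, even at $k=D$,
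so it cannot yield Theorem~\ref{th:main}. For the function $(x-t)_+$, with
$b=(\frac12,\frac12)$ and $\nu=(1-w)$, it would say that
\[
 \E\,\K_b\Bigl(\frac{t-(1-w)\xi}w\Bigr)\le\K_b(t).
\]
Here $\K_b(t)=e^{-t}-(1+t)e^{-2t}$, extended by zero to $t<0$. As $w\uparrow1$,
the left side is $\K_b(t)+(1-w)(t-1)\K_b'(t)+o(1-w)$. But
$\K_b'(t)=e^{-2t}(1+2t-e^t)$ is positive at $t=11/10$.
\end{remark}

\subsection{The entropy family and the quantitative bounds}\label{sec:familyproof}

We keep the abbreviation $S_k=\sS_{k,q}^{(D)}$ for $q\ge1$. Let $p$ be a table
with mixed marginals $r,c$. Delete its zero rows, and let
$b^i=(p_{ij}/r_i)_j$, so that $c=\sum_ir_ib^i$. Start from the table whose
$i$-th row is $r_ie_1$, and replace the rows by $r_ib^i$ one at a time. Each
step is a splitting as in \eqref{eq:delta}, with $w=r_i$, $b=b^i$ and $\nu$
formed by the other $D-n$ coordinates. Let $\delta_k^i$ be the value of
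\eqref{eq:delta} at step $i$. Summing over the steps gives
\begin{equation}\label{eq:telescope}
 S_k(r)+S_k(c)-S_k(p)=\Bigl[S_k(c)-\sum_ir_iS_k(b^i)\Bigr]+\sum_i\delta_k^i .
\end{equation}

\subsubsection{Proof of Theorem~\ref{th:family}}

\begin{proof}
Let $q\ge1$. The bracket in \eqref{eq:telescope} is nonnegative by concavity, and
each $\delta_k^i$ is nonnegative by Lemma~\ref{lem:split}. Suppose that
$(k,q)\ne(1,1)$. If some $b^i$ is mixed, then $\delta_k^i>0$. Otherwise the
bracket equals $S_k(c)>0$. Section~\ref{sec:tables} now gives \eqref{eq:family}
and its equality cases.

Let $0<q<1$. The case $k=D$ is Theorem~\ref{th:main} for $f_q$. For $k=1$ and
mixed $\rho,\sigma$,
\[
 \Delta_{1,q}^{(D)}(\rho\otimes\sigma)
 =\frac{(1-\Tr\rho^q)(1-\Tr\sigma^q)}{q-1}<0 .\qedhere
\]
\end{proof}

\subsubsection{Proofs of Theorem~\ref{th:transfer} and Corollary~\ref{cor:purity}}

\begin{proof}
Let $1\le q\le2$ and $G=S_k-\frac{k-1}{D-1}S_D$. We first show that $G$ is
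concave. Let $\lambda$ lie in the interior of the simplex, and let $v$ be a
tangent vector. Put
\[
 X=\sum_i\lambda_i\zeta_i,\quad Y=\sum_iv_i\zeta_i,\quad
 \bar X=\sum_i\lambda_i\xi_i,\quad \bar Y=\sum_iv_i\xi_i .
\]
Since $|Y|$ is bounded by a constant multiple of $X$, we may differentiate
\eqref{eq:exp} twice under the expectation. By \eqref{eq:eps}, the average of
$Y^2$ over the random subset is
\[
 \frac{k(k-1)}{D(D-1)}\,\bar Y^2+\frac{k(D-k)}{D(D-1)}\sum_iv_i^2\xi_i^2 .
\]
As $f_q''$ is nonincreasing and $X\le\bar X$, it follows that
\[
 -\partial_v^2S_k=\frac Dk\,\E[f_q''(X)Y^2]\ge\frac Dk\,\E[f_q''(\bar X)Y^2]
 \ge\frac{k-1}{D-1}\,\E[f_q''(\bar X)\bar Y^2]=-\frac{k-1}{D-1}\,\partial_v^2S_D .
\]
So $G$ is concave in the interior, and on the closed simplex by continuity.

Subtract $\frac{k-1}{D-1}$ times the identity \eqref{eq:telescope} for the index
$D$ from the same identity for the index $k$. This gives
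\[
 G(r)+G(c)-G(p)=\Bigl[G(c)-\sum_ir_iG(b^i)\Bigr]
 +\sum_i\Bigl(\delta_k^i-\frac{k-1}{D-1}\,\delta_D^i\Bigr)\ge0,
\]
by concavity and \eqref{eq:split}. Applying \eqref{eq:pinch} to $G$ proves
\eqref{eq:transfer}. Combining its case $q=1$ with \eqref{eq:third} proves the
inequality in Corollary~\ref{cor:purity}.

For the upper bounds on the coefficients, take the maximally mixed two-qubit
state, embedded in $\bbC^m\otimes\bbC^n$. It has $\Delta_{\Q}=1/12$ and
$\Delta_L=\sS_L(\rho_A)\sS_L(\rho_B)=1/4$. By the equality case of
\cite[Corollary 3.14]{ZZM},
\[
 \Delta_{k,1}^{(D)}=\frac1{12}\cdot\frac{k-1}{D-1}
 \Bigl[\frac{6(D-k)}{D-2}+\frac{(k-2)(k-3)}{(D-2)(D-3)}\Bigr].
\]
The bracket is at most $\bigl(6(D-k)+k-2\bigr)/(D-2)\le6$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:renyi}}\label{sec:renyiproof}

\begin{proof}
For the assertion about $q\le2$, it suffices to prove strict inequality when both
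marginals are mixed. The case $q=1$ is contained in Theorem~\ref{th:main}. For
$q\ne1$ we have
\begin{equation}\label{eq:mu}
 \mu_q=1+(1-q)\,\Q_{f_q}.
\end{equation}

\emph{The range $0<q<1$.} Here $\mu_q\ge1$, and Theorem~\ref{th:main} gives
\[
 \mu_q(\rho_{AB})<\mu_q(\rho_A)+\mu_q(\rho_B)-1\le\mu_q(\rho_A)\mu_q(\rho_B).
\]

\emph{The range $1<q\le2$.} Let $r_1$ be the largest entry of $r$. Use
\eqref{eq:telescope} at $k=D$, the first inequality in \eqref{eq:split}, and
concavity. They give
\[
 \Q_{f_q}(p)-\Q_{f_q}(r)\le\sum_ir_i^q\,\Q_{f_q}(b^i)\le r_1^{q-1}\,\Q_{f_q}(c).
\]
By \eqref{eq:mu}, this reads
\begin{equation}\label{eq:mustep}
 \mu_q(r)-\mu_q(p)\le r_1^{q-1}\bigl(1-\mu_q(c)\bigr).
\end{equation}
Since $r$ is mixed, $X_r\ne\xi_1$ almost surely. Strict convexity then gives
$X_r^q>\xi_1^q+q\xi_1^{q-1}(X_r-\xi_1)$ almost surely. Taking expectations and
dividing by $\Gamma(q+1)$, we obtain
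\[
 \mu_q(r)>1-(q-1)(1-r_1)\ge r_1^{q-1}.
\]
The last step is Bernoulli's inequality for the exponent $q-1\in(0,1]$. As
$\mu_q(c)<1$, inequality \eqref{eq:mustep} now gives
$\mu_q(p)>\mu_q(r)\mu_q(c)$. Also $\mu_q(\rho_{AB})\ge\mu_q(p)$, by
\eqref{eq:pinch} and \eqref{eq:mu}. Take logarithms and divide by $1-q<0$.

\emph{The range $q>2$.} The function
\[
 M(a,b):=\mu_q(1-a-b,a,b)
 =\frac{\E\bigl(\xi_1+a(\xi_2-\xi_1)+b(\xi_3-\xi_1)\bigr)^q}{\Gamma(q+1)}
\]
is $C^2$ on the closed simplex. At the origin, $M=1$,
$\partial_aM=\partial_bM=1-q$, and
\[
 \partial_a\partial_bM=\frac{q(q-1)}{\Gamma(q+1)}\,\E\bigl[\xi^{q-2}(1-\xi)^2\bigr]
 =q^2-3q+3 .
\]
Hence $\partial_a\partial_b\log M=2-q$ at the origin. For
$\rho_{AB}=\diag(1-2a,a,a,0)$, it follows that
\[
 \sR_q(\rho_{AB})-\sR_q(\rho_A)-\sR_q(\rho_B)
 =\frac1{1-q}\log\frac{M(a,a)}{M(a,0)M(0,a)}=\frac{q-2}{q-1}\,a^2+o(a^2).
\]
This is positive for small $a>0$.
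\end{proof}

\section{Concluding remarks}\label{sec:end}

The two ends of the Nichols--Wootters chain tolerate very different changes of
the entropy function. At $k=1$, the function $x\log x$ lies on the boundary of
the subadditive powers. At $k=D$, every admissible convex function is allowed,
and the subentropy gap is an average of profile gaps, each of them positive when
both marginals are mixed. The powers of order $q\ge1$ work along the whole chain.

We leave three questions open. The first is which indices $1<k<D$ are subadditive
at a given order $q<1$. The second is whether Theorem~\ref{th:main} remains true
when the exponential variables are replaced by squares of real standard
Gaussians. Our proof uses $C_2=4/e<3/2$, while the corresponding real constant is
at least $\sqrt{2\pi/e}>3/2$. The third is the exact value of the coefficients in
Theorem~\ref{th:transfer} and Corollary~\ref{cor:purity} for $q=1$ and $1<k<D$,
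which we have determined only within a factor of six.

\appendix

\section{Proofs of the structural identities}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:hinge}}

Let $\psi_t(x)=(t-x)_+$ for $0<t\le1$, and $\psi_t(x)=(x-t)_+$ for $t>1$.
Taylor's formula for convex functions gives
\[
 f(x)=f(1)+f'(1)(x-1)+\int_{(0,\infty)}\psi_t(x)\dif f'(t)
\]
for $x>0$, and also for $x=0$ by monotone convergence. Since $U$ and $V$ have
equal means, $\E\psi_t(U)-\E\psi_t(V)=N(t)$ for every $t>0$. In particular,
$0\le\E\psi_t(V)\le\E\psi_t(U)$. Tonelli's theorem now gives both the
integrability and the formula.\qed

\subsection{Proof of Proposition~\ref{prop:exp}}

Let $R=\xi_1+\cdots+\xi_k$ and $T=(\xi_1,\ldots,\xi_k)/R$. The vector $T$ is
uniform on the simplex and independent of $R$, and
$\E R^q=\Gamma(q+k)/\Gamma(k)$. For a nonnegative vector $y$ of length $k$, the
Hermite--Genocchi formula gives
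\begin{equation}\label{eq:HG}
 [y_1,\ldots,y_k](x^{q+k-1})
 =\frac{\Gamma(q+k)}{\Gamma(k)\Gamma(q+1)}\,\E\Bigl(\sum_iy_iT_i\Bigr)^q
 =\frac{\E X_y^q}{\Gamma(q+1)} .
\end{equation}
For distinct positive nodes, differentiate at $q=1$ and use
$\Gamma'(2)=\E f_1(\xi)$. This yields
\[
 [y_1,\ldots,y_k](x^k\log x)=\E f_1(X_y)-\E f_1(\xi)\sum_iy_i,
\]
which extends to all nonnegative nodes by continuity. Sum these identities over
$y=\lambda_J$ with $|J|=k$. Each index belongs to $\binom{D-1}{k-1}$ subsets, and
$\binom Dk/\binom{D-1}{k-1}=D/k$. Also $\E f_q(\xi)=1/(q-1)$ for $q\ne1$. Hence,
for every $q>0$,
\[
 \sS_{k,q}^{(D)}(\lambda)=\E f_q(\xi)
 -\frac Dk\,\E f_q\Bigl(\sum_i\lambda_i\zeta_i\Bigr).
\]
Finally, $f_q(0)=0$ implies $\E f_q(\xi)=\frac Dk\E f_q(\zeta_1)$.\qed

\subsection{Proof of Lemma~\ref{lem:calc}}

Let $\lambda$ have $d$ positive entries, and let $T$ be uniform on the simplex in
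$\mathbb R^d$. The convolution integral can be written as
\begin{equation}\label{eq:dens}
 g_\lambda(t)=\frac{t^{d-1}}{(d-1)!\prod_i\lambda_i}\,
 \E\exp\Bigl(-t\sum_i\frac{T_i}{\lambda_i}\Bigr).
\end{equation}
Together with $F_\lambda(t)=\sum_i\lambda_i-t+\int_0^t(t-x)g_\lambda(x)\dif x$,
this proves positivity and smoothness. Next,
\begin{equation}\label{eq:conv}
 a\,g_{(\lambda,a)}(t)=\int_0^tg_\lambda(x)e^{-(t-x)/a}\dif x
 =P_{(\lambda,a)}(t)-P_\lambda(t).
\end{equation}
Differentiating in $t$ gives \eqref{eq:ode}.

Since $xe^{-x}$ is the density of $\xi_i+\xi$, every measurable $\psi\ge0$
satisfies
\[
 \E[\xi_i\,\psi(X_\lambda)]=\E\,\psi(X_\lambda+\lambda_i\xi).
\]
Multiplying by $\lambda_i$ and summing over $i$ gives \eqref{eq:sumh}. The same
identity, dominated convergence and \eqref{eq:conv} give
\[
 \partial_iF_\lambda(t)=\E[\xi_i\mathbf 1_{X_\lambda>t}]
 =P_{(\lambda,\lambda_i)}(t)=P_\lambda(t)+h_i^\lambda(t).
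\]
Two derivatives in $t$ yield the second identity in \eqref{eq:partial}. Formula
\eqref{eq:euler} follows from
$F_\lambda(t)=\sum_i\lambda_i\E[\xi_i\mathbf 1_{X_\lambda>t}]-tP_\lambda(t)$.

It remains to count the zeros of $g_\lambda'$ in $(0,\infty)$. For $d=1$ there
are none. For $d\ge2$, write $\lambda=(\nu,a)$. By \eqref{eq:ode},
\[
 \bigl(a\,e^{t/a}g_\lambda'(t)\bigr)'=e^{t/a}g_\nu'(t).
\]
For $d=2$, Rolle's theorem allows at most one zero, counted with multiplicity.
For $d\ge3$, formula \eqref{eq:dens} shows that $g_\lambda'(0+)=0$. Rolle's
theorem then shows that $g_\lambda'$ has no more zeros in $(0,\infty)$ than
$g_\nu'$, counted with multiplicity. Induction on $d$ completes the proof.\qed

\end{document}
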